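# Depth can widen or erase the advantage of deep learning over linear estimators in anisotropic Besov space

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki and Nitanda (2021) analyzed deep learning on compositions of anisotropic Besov functions and proved that it outperforms all linear estimators on two simpler models. We study how far this advantage extends to the deep composition model itself. For any depth, we determine the exponent of the linear minimax risk when the first layer is isotropic, when all layers have Hölder smoothness at least one, or when $p=\infty$. For all parameters, hyperbolic cross regression is optimal among linear estimators up to a logarithmic factor. Composition has two opposite effects. An outer layer affects linear estimators through its roughest one-dimensional trace, at the cost of the full input dimension. On the other hand, rough outer layers lower the classical threshold $p=2$. Consequently, for every $p<2$ there are deep models on which a linear estimator is minimax optimal, although linear estimators are polynomially suboptimal on each layer.

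## 1 Introduction

A standard way to demonstrate a benefit of deep learning is to compare it with the best *linear estimator*. This class includes kernel ridge regression, Gaussian process posterior means and series estimators. On a Besov ball, linear estimators are polynomially suboptimal when $p<2$ (Donoho and Johnstone, 1998), whereas ReLU networks are nearly optimal (Suzuki, 2019). Suzuki and Nitanda (2021) extended this comparison to anisotropic Besov balls and their compositions with affine maps.

Their most general model is a composition of $H$ anisotropic Besov layers. For this model they analyzed deep learning but did not determine the risk of linear estimators. The difficulty is that an inner layer may pass through a singularity of an outer layer many times. Uniform estimates are enough for neural networks, but they ignore how often this happens, and the linear rate depends on it.

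**Table 1.** Exponents $s$ in the rate $n^{-2s/(2s+1)}$. The symbols are defined in Section 2.

| Function class | Deep learning (known) | Best linear estimator | Source of linear lower bound |
|---|---|---|---|
| One anisotropic Besov ball | $\tilde\beta$ | $\tilde\beta-(1/p-1/2)_+$ | Suzuki and Nitanda (2021) |
| Deep, isotropic first layer | $\min_\ell\Gamma_\ell\tilde\beta^{(\ell)}$ | $\min\{a,b/d\}$ | This work |
| Deep, all $\theta_\ell\ge1$ | same | $\min\{a,b/d\}$ | This work |
| Deep, $p=\infty$ | same | $\min\{a,b/d_*\}$ | This work |

Our contributions are the following.

- We prove matching bounds for the linear minimax risk and the Kolmogorov widths in the last three rows of Table 1. The main tool is a sharp estimate for an anisotropic Besov function along a rough curve.
- We show that one family of linear estimators is nearly optimal for every choice of parameters.
- We give an explicit criterion for deep learning to be polynomially faster than all linear estimators, and construct deep models with $p<2$ on which it is not.

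## 2 Problem setting and the model

We observe $y_i=f^{\rm o}(x_i)+\xi_i$ for $i=1,\dots,n$, where $n\ge2$. The $x_i$ are uniform on $\Omega=[0,1]^d$, the $\xi_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent. A linear estimator has the form $\hat f=\sum_iy_i\varphi_i(\cdot\,;x_1,\dots,x_n)$. For a class $\mathcal H$, put
$$R^{\rm lin}_n=\inf_{\hat f\text{ linear}}\sup_{f^{\rm o}\in\mathcal H}\mathrm E\|\hat f-f^{\rm o}\|_2^2,\qquad d_N=\inf_{\dim V\le N}\sup_{f\in\mathcal H}\operatorname{dist}_{L^2(\Omega)}(f,V).$$
We write $\Psi_n(s)=n^{-2s/(2s+1)}$. Constants may depend on all model parameters, on $\sigma$, and on an arbitrarily small $\epsilon>0$ when it appears.

### 2.1 Anisotropic Besov space

For $\beta\in(0,\infty)^m$, let $\underline\beta=\min_\nu\beta_\nu$, $\overline\beta=\max_\nu\beta_\nu$ and $\tilde\beta=(\sum_\nu1/\beta_\nu)^{-1}$. For $0<p,q\le\infty$ and $r_0=\lfloor\overline\beta\rfloor+1$, the norm of $B^\beta_{p,q}([0,1]^m)$ is
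$$\|g\|_p+\Big\|\Big(2^k\sup_{|t_\nu|\le2^{-k/\beta_\nu}}\|\Delta_t^{r_0}g\|_p\Big)_{k\ge0}\Big\|_{\ell^q},$$
where a difference is zero if it leaves the cube. We always have $\tilde\beta>1/p$, and we use continuous representatives.

### 2.2 Model of the true function

Let $H\ge2$, $m_1=d$ and $m_{H+1}=1$. The deep composition model is
$$\mathcal H=\big\{h_H\circ\dots\circ h_1\ :\ h_\ell:[0,1]^{m_\ell}\to[0,1]^{m_{\ell+1}},\ \|h_{\ell,\nu}\|_{B^{\beta^{(\ell)}}_{p,q}}\le1\text{ for all }\ell,\nu\big\},$$
where $\tilde\beta^{(\ell)}>1/p$. We call the layers $\ell\ge2$ *outer layers*. Define
$$\theta_\ell=\underline\beta^{(\ell)}\Big(1-\frac1{p\tilde\beta^{(\ell)}}\Big),\qquad\Gamma_\ell=\prod_{k>\ell}(\theta_k\wedge1).$$
Thus $\theta_\ell$ is the Hölder smoothness of layer $\ell$. Our rates involve
$$a=\Gamma_1\tilde\beta^{(1)}-\Big(\frac{\Gamma_1}p-\frac12\Big)_+,\qquad b_\ell=\Gamma_\ell\Big(\theta_\ell+\frac1p\Big)-\Big(\frac{\Gamma_\ell}p-\frac12\Big)_+,$$
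$$a_i=\frac{a\,\beta_i^{(1)}}{\tilde\beta^{(1)}},\qquad b=\min_{\ell\ge2}b_\ell,\qquad d_*=\sum_{i=1}^d\max\{1,1/\beta_i^{(1)}\}.$$
Note that $\sum_i1/a_i=1/a$. The number $\theta_\ell+1/p$ is the smoothness of the trace of $h_\ell$ on a line in its roughest direction.

The parameters are *noncritical* if every outer layer satisfies one of two conditions: either $\theta_\ell>1$, or $\theta_\ell<1$ and $b_\ell\notin\{a_1,\dots,a_d,b_2,\dots,b_{\ell-1}\}$.

Our benchmark is the known risk bound for least squares over ReLU networks,
$$O\big(n^\epsilon\,\Psi_n(s^*)\big),\qquad s^*=\min_{\ell\ge1}\Gamma_\ell\tilde\beta^{(\ell)}.\tag{1}$$
This is Theorem 3 of Suzuki and Nitanda (2021) with the Hölder exponents $\theta_k$, as used by Yang and Fan (2026). The former theorem is printed with $\underline\beta^{(k)}-1/p$ in place of $\theta_k$. Its proof uses that number only as a Hölder exponent, and the embedding theorem supplies $\theta_k$. We need (1) only for comparison.

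**Related work.** Nonlinear estimation of compositions was studied by Juditsky, Lepski and Tsybakov (2009) and Schmidt-Hieber (2020). The closest lower bounds for linear estimators are Theorem 5 of Suzuki and Nitanda (2021) and the bound $n^{-(d+2)/(2d+2)}$ of Giordano, Ray and Schmidt-Hieber (2022) for Gaussian process posterior means on generalized additive functions. Siegel and Xu (2024) found sharp widths for ReLU$^k$ ridge dictionaries, following Barron (1993). Ganguli and Constantinescu (2026) and Elbrächter and Petersen (2026) obtained separations for other compositional classes. We know of no earlier determination of the linear rate on $\mathcal H$.

Several classical ideas enter our proofs. Averaging over translations goes back to Ismagilov (1968) and is related to the quadratic hulls of Donoho, Liu and MacGibbon (1990). Hyperbolic crosses are known to be universal for ordinary anisotropic classes (Temlyakov, 2018). Our multilevel expansion is in the spirit of Meyer (1981).

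Using the monotonicity intervals of an inner function is central to the theory of composition operators (Bourdaud and Kateb, 1995; Bourdaud, Moussai and Sickel, 2014). The gain of integrability under $u\mapsto|u|^\theta$ is also known (Runst and Sickel, 1996). Those results concern scalar inner functions. Here the inner functions are vector valued, the outer functions are anisotropic, and neither need be differentiable.

## 3 Approximation error analysis

We first approximate $\mathcal H$ by piecewise polynomials on one fixed grid.

**Theorem 1.** Let $s_0=\big(\sum_{i=1}^d1/(a_i\wedge b)\big)^{-1}$. Then $d_N\lesssim N^{-s_0+\epsilon}$. For noncritical parameters one can take $\epsilon=0$.

The proof is in Appendix B.1. It shows that a composition has $L^2$ smoothness $a_i\wedge b$ in the $i$th variable. If some of these minima equal $a_i$ and others equal $b$, a sum of differently shaped grids can do better.

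**Theorem 2.** Suppose that $\theta_\ell>1$ for all $\ell\ge2$. Put $\alpha_i=\theta_1\beta_i^{(1)}/\underline\beta^{(1)}$. Then
$$d_N\lesssim N^{-s_1+\epsilon},\qquad s_1=\min\Big\{a,\ \frac b{\sum_i\max\{1,1/\alpha_i\}}\Big\}.$$

The proof is in Appendix B.2. For example, take $p=\infty$, $H=2$, $\beta^{(1)}=(1,B,\dots,B)$ and $\theta_2=d\ge2$. As $B\to\infty$, we have $s_0\to d/(2d-1)$ but $s_1\to1$. Thus compositions have mixed smoothness that their directional smoothness does not reveal.

## 4 Estimation error analysis

Let $v_1,\dots,v_N$ be an orthonormal basis of $V\subset L^2(\Omega)$. The projection estimator $\hat f_V=n^{-1}\sum_iy_i\sum_kv_k(x_i)v_k$ is linear. Each of its coefficients is unbiased and has variance at most $(1+\sigma^2)/n$ on $\mathcal H$. Hence
$$\mathrm E\|\hat f_V-f^{\rm o}\|_2^2\le\operatorname{dist}(f^{\rm o},V)^2+(1+\sigma^2)N/n.\tag{2}$$
In particular, $d_N\lesssim N^{-s}$ implies $R_n^{\rm lin}\lesssim\Psi_n(s)$.

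A single family of spaces is always nearly optimal. For $\omega\in\mathbb Z^d$, let $\pi(\omega)=\prod_i(|\omega_i|\vee1)$. Let $W_N$ be spanned by the real and imaginary parts of $e^{2\pi\mathrm i\omega\cdot x/T}$ with $\pi(\omega)\le N$, where $T$ is a sufficiently large constant.

**Theorem 3.** For all parameters,
$$\inf_N\sup_{f^{\rm o}\in\mathcal H}\mathrm E\|\hat f_{W_N}-f^{\rm o}\|_2^2\lesssim(\log n)^{d-1}R_n^{\rm lin}.$$

The proof is in Appendix C.

## 5 Minimax optimal rate of linear estimators

The following is our main result.

**Theorem 4.** For all parameters, $R_n^{\rm lin}\gtrsim\Psi_n(\min\{a,b/d\})$. Moreover,
$$\Psi_n(s)\lesssim R_n^{\rm lin}\lesssim n^\epsilon\Psi_n(s),\qquad N^{-s}\lesssim d_N\lesssim N^{-s+\epsilon}$$
in each of the following cases.

1. The first layer is isotropic, or more generally $b\notin(\min_ia_i,\max_ia_i)$. Here $s=\min\{a,b/d\}$, and $\epsilon=0$ is allowed for noncritical parameters.
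2. All layers have $\theta_\ell\ge1$. Here $s=\min\{a,b/d\}$.
3. $p=\infty$. Here $s=\min\{a,b/d_*\}$.

The proof is in Appendix C. The depth, the widths and the anisotropy of the outer layers are unrestricted. In case 3 the effective dimension $d_*$ can exceed $d$. The hardest functions then combine oscillations from two different layers.

**Unknown coordinates.** Suppose that an unknown affine map $\Omega\to[0,1]^{m_1}$ precedes the layers, with $m_1$ arbitrary and $H\ge1$. The same proof gives $s=\min_{\ell\ge1}b_\ell/d$ for all parameters. For $H=1$ this is the affine composition model, with no rank condition on the map. For an isotropic link and $p\le2$ we obtain $ds=\underline\beta-m_1/p+1/2$. The lower bound of Suzuki and Nitanda (2021, Theorem 5(ii)) has a term of at least $d/2$ in place of the last $1/2$.

## 6 Optimality and suboptimality of linear estimators

**Corollary 5.** Let $d\ge2$, $p<\infty$, and $m_\ell\le d$ for all $\ell$. Consider the condition
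$$p\ge2\Gamma_1\quad\text{and}\quad b\ge d\,\Gamma_1\tilde\beta^{(1)}.\tag{3}$$
If (3) fails, deep learning is polynomially faster than every linear estimator. If (3) holds in case 1 or 2 of Theorem 4, linear estimators attain the minimax risk over all estimators up to a factor $n^\epsilon$. In noncritical case 1 they attain it up to a constant.

The proof is in Appendix D. Two examples show the opposite effects of composition.

**(a) Smooth coordinates.** Let $H=2$ and let the first layer be isotropic and sufficiently smooth. Deep learning has exponent $\tilde\beta^{(2)}$, which does not depend on $d$. The linear exponent is $(\theta_2+\min\{1/p,1/2\})/d$, which tends to zero as $d$ grows.

**(b) Repeating one rough layer.** Let $p=1$, and let every layer have two inputs and isotropic smoothness $5/2$. Then $\theta_\ell=1/2$, and the rates are as follows, with the factor $n^\epsilon$ in (1) omitted.

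| Depth | Deep learning | Best linear estimator |
|---|---|---|
| $H=1$ (classical) | $n^{-5/7}$ | $n^{-3/5}$ |
| $H=2$ | $n^{-5/9}$ | $n^{-1/2}$ |
| $H=3$ | $n^{-5/13}$ | $n^{-5/13}$ |

For every $H\ge3$ we have $b=3\Gamma_1>\frac52\Gamma_1=a_i$, so a linear estimator is minimax up to a constant.

The same phenomenon occurs for every $d\ge2$ and $0<p<2$. Take two isotropic layers on $[0,1]^d$ with smoothness $d/p+\theta$. For small $\theta$,
$$2\Gamma_1=2\theta\le p,\qquad b=\theta+1/2>\theta(d/p+\theta)=a_i,$$
so (3) holds with noncritical parameters. Therefore the suboptimality of linear estimators for $p<2$ cannot be extended to all deep composition models.

## 7 Conclusion

We determined the linear minimax exponent of the deep composition model in three regimes and identified a nearly optimal linear estimator in general. Composition can impose the full curse of dimensionality on linear estimators. It can also remove their disadvantage, because the threshold $p=2$ becomes $p=2\Gamma_1$.

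**Limitations of this work.** We do not obtain an explicit exponent when three conditions hold together: $p<\infty$, some $\theta_\ell<1$, and $\min_ia_i<b<\max_ia_i$. There we bound it between $s_0$ and $\min\{a,b/d\}\le2s_0$, and Theorem 3 still applies. We assume a uniform design and do not track the dependence of constants on $d$ or $H$.

## References

- A. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
- G. Bourdaud and D. Kateb (1995). Fonctions qui opèrent sur les espaces de Besov. *Math. Ann.* 303.
- G. Bourdaud, M. Moussai and W. Sickel (2014). Composition operators acting on Besov spaces on the real line. *Ann. Mat. Pura Appl.* 193.
- R. DeVore and V. Popov (1988). Interpolation of Besov spaces. *Trans. AMS* 305.
- D. Donoho and I. Johnstone (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.
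- D. Donoho, R. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.
- D. Elbrächter and P. Petersen (2026). Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727.
- A. Ganguli and E. Constantinescu (2026). A function-space dichotomy for compositional learning. arXiv:2607.06382.
- M. Giordano, K. Ray and J. Schmidt-Hieber (2022). On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*.
- R. Ismagilov (1968). On $n$-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.* 2.
- A. Juditsky, O. Lepski and A. Tsybakov (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37.
- C. Leisner (2003). Nonlinear wavelet approximation in anisotropic Besov spaces. *Indiana Univ. Math. J.* 52.
- Y. Meyer (1981). Remarques sur un théorème de J.-M. Bony. *Rend. Circ. Mat. Palermo*, Suppl. 1.
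- T. Runst and W. Sickel (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. De Gruyter.
- J. Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- J. Siegel and J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24.
- T. Suzuki (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*.
- T. Suzuki and A. Nitanda (2021). Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. *NeurIPS*; arXiv:1910.12799.
- V. Temlyakov (2018). *Multivariate Approximation*. Cambridge University Press.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Y. Yang and J. Fan (2026). Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152.

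# Appendix

## A Auxiliary lemmas

Fix an integer $r>\max_\ell\overline\beta^{(\ell)}$. For the smoothness $\beta\in(0,\infty)^m$ of any one layer, put
$$\beta'_\nu=\underline\beta/\beta_\nu\le1,\qquad D=\sum_\nu\beta'_\nu=\underline\beta/\tilde\beta,\qquad\theta=\underline\beta-D/p.$$
Let $\mathcal B_k$ be the grid on $\mathbb R^m$ with side lengths $2^{-k\beta'_\nu}$. For $u\in C^r(\mathbb R^m)$, define
$$[u]_k=\Big\|\Big(\max_{|\kappa|\le r}2^{-k\kappa\cdot\beta'}\sup_B|\partial^\kappa u|\Big)_{B\in\mathcal B_k}\Big\|_{\ell^p}.$$
We call $g$ *admissible* if $g=\sum_{k\ge0}g_k$, the $g_k$ are supported in a fixed cube, and
$$\big\|(2^{k\theta}[g_k]_k)_k\big\|_{\ell^q}\lesssim1.$$
The constants are uniform over each family considered, and a vector-valued map is admissible if its components are. Admissibility is preserved by sums of boundedly many terms, bounded translations, and coordinate dilations with factors bounded above and below.

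For a box $B$, let $\Lambda B$ be its concentric dilate. Let $e(g,B)$ be the uniform distance on $B$ from $g$ to polynomials of total degree at most $r$. For vector-valued maps, errors and oscillations are maxima over components.

**Lemma 1.** Every element of the unit ball of $B^\beta_{p,q}([0,1]^m)$ has an admissible extension. An admissible $g$ has the following properties.

(a) Its Besov norm on $[0,1]^m$ is bounded.

(b) It is bounded in $C^\gamma(\mathbb R^m)$ for each noninteger $0<\gamma\le\theta$. It is $\mu$-Hölder in the $\nu$th variable if $\mu<\min\{1,\theta/\beta'_\nu\}$.

(c) For fixed $\Lambda\ge1$, we have $\|(e(g,\Lambda B))_{B\in\mathcal B_l}\|_{\ell^p}\lesssim2^{-l\theta}$.

*Proof.* We use the B-spline decomposition in Lemma 2 of Suzuki and Nitanda (2021), due to DeVore and Popov (1988) and Leisner (2003). With $\mathcal N$ the cardinal B-spline of degree $r+1$, it represents an element of the unit ball as
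$$\sum_k\sum_zc_{k,z}\prod_\nu\mathcal N(2^{\lfloor k\beta'_\nu\rfloor}y_\nu-z_\nu),\qquad\big\|(2^{k\theta}\|c_{k,\cdot}\|_{\ell^p})_k\big\|_{\ell^q}\lesssim1.$$
Only splines whose supports meet the cube occur. Since $\mathcal N\in C^r$, this series defines an admissible extension.

(a) If $|t_\nu|\le2^{-l\beta'_\nu}$ for a real $l\ge0$, the derivative bounds give
$$\|\Delta_t^{r_0}g_k\|_p\lesssim2^{-kD/p}[g_k]_k\min\{1,2^{-(l-k)r_0\underline\beta/\overline\beta}\}.$$
Since $r_0>\overline\beta$, this is $\lesssim2^{-l\underline\beta}2^{-c|l-k|}2^{k\theta}[g_k]_k$ for some $c>0$. Sum over $k$ using the $(p\wedge1)$-triangle inequality, multiply by $2^{l\underline\beta}$, and take the $\ell^q$ norm over $l\in\underline\beta^{-1}\mathbb Z_+$.

(b) For $|\kappa|=\lfloor\gamma\rfloor$, sum the bounds
$$|\partial^\kappa g_k(y)-\partial^\kappa g_k(y')|\lesssim2^{-k(\gamma-|\kappa|)}\min\{1,2^k|y-y'|\}.$$
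The series of derivatives of order at most $\lfloor\gamma\rfloor$ converge uniformly. For an increment $t$ in the $\nu$th variable, sum $2^{-k\theta}\min\{1,2^{k\beta'_\nu}|t|\}$ instead.

(c) For $k\ge l$, approximate $g_k$ by zero. Its contribution to the norm is $\lesssim2^{-k\theta}$. For $k<l$, Taylor's theorem gains a factor $2^{-(l-k)r\underline\beta/\overline\beta}$, and each cell of $\mathcal B_k$ meets $O(2^{(l-k)D})$ of the boxes $\Lambda B$. The contribution is therefore
$$\lesssim2^{-l\theta}\,2^{-(l-k)\underline\beta(r/\overline\beta-1)}.$$
Both series are geometric. ∎

From now on, all layers are extended admissibly.

**Lemma 2.** If $g_1,\dots,g_H$ are admissible layers, then $c\,g_H\circ\dots\circ g_1$ restricted to $\Omega$ belongs to $\mathcal H-c'$. Here $c>0$ and $c'$ are constants, and $c'\in\mathcal H$.

*Proof.* Let $M$ bound all components. Put $\lambda_0=\mathrm{id}$, $\lambda_\ell(y)=c_\ell(y+M\mathbf 1)$ and $h_\ell=\lambda_\ell\circ g_\ell\circ\lambda_{\ell-1}^{-1}$. By Lemma 1(a), we can choose $c_1,c_2,\dots$ successively so small that each component of $h_\ell$ has values in $[0,1]$ and norm at most one. The composition of the $h_\ell$ is $c_H(g_H\circ\dots\circ g_1+M)$. Taking $g_H=0$ shows that $c_HM\in\mathcal H$. ∎

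## B Proofs of approximation error bounds

For an interval $I$, let $E(u,I)$ be the error of best uniform approximation on $I$ by polynomials of a fixed degree. We use degree $r^\ell$ for the output of $\ell$ layers. Put
$$I_j(x)=[x-2^{-j},x+2^{-j}]\cap[0,1].$$

The first lemma says that a function crosses a given level only boundedly often at points where its finer scales contribute little slope.

**Lemma 3.** There is $\eta>0$, depending only on the degree, with the following property. Let $u:[0,1]\to\mathbb R$ be bounded, $0\le k_0\le j$ and $\delta>0$. Let $\eta_k>0$ satisfy $\sum_{k=k_0}^j\eta_k\le\eta$. Let $Q\subset[0,1]$ and $J$ be intervals of lengths $2^{-k_0}$ and $\Lambda\delta$. Let $X$ be the set of $x\in Q$ such that
$$u(I_j(x))\subset J,\qquad\operatorname{osc}(u,I_j(x))\ge\delta,\qquad E(u,I_k(x))\le\eta_k2^{j-k}\delta\quad(k_0\le k\le j).$$
Then $X$ is covered by boundedly many intervals of length $8(\Lambda+1)2^{-j}$. If $k_0=0$ and $X\ne\emptyset$, then $\delta\lesssim2^{-j}\sup|u|$.

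*Proof.* Put $v=2^j\delta$. For $x\in X$, let $P_{k,x}$ be a best polynomial on $I_k(x)$. Fix $x_0\in X$ and put $P=P_{k_0,x_0}$. We use Markov's inequality in the form $\sup_{3I}|S'|\lesssim|I|^{-1}\sup_I|S|$ for polynomials $S$ of the given degree.

On $Q$ we have $|P_{k_0,x}-P|\le2\eta_{k_0}2^{-k_0}v$. On $I_{k+1}(x)$ we have $|P_{k+1,x}-P_{k,x}|\le2\eta_k2^{-k}v$. Markov's inequality and telescoping give $|P'_{k,x}-P'|\lesssim\eta v$ on $I_k(x)$. Thus, for small enough $\eta$,
$$\operatorname{osc}(u-P,I_k(x))\le2^{-k}v/16\qquad(x\in X,\ k_0\le k\le j).\tag{4}$$

Taking $k=j$ gives $\operatorname{osc}(P,I_j(x))\ge\delta/2$. Hence some $x^*\in I_j(x)$ satisfies $|P'(x^*)|\ge v/4$. When $k_0=0$, Markov's inequality now proves the last assertion.

The set $\{|P'|\ge v/4\}$ has boundedly many components. Suppose $x,y\in X$ and $x^*,y^*$ lie in the same component. Apply (4) at level $j$ to the pairs $(x,x^*)$ and $(y,y^*)$. Apply it to $(x,y)$ at the largest level $k\le j$ with $|x-y|\le2^{-k}$. Since $|u(x^*)-u(y^*)|\le\Lambda\delta$, we get
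$$\frac v4\big(|x-y|-2^{1-j}\big)\le|P(x^*)-P(y^*)|\le\Lambda\delta+\frac v{16}\big(2|x-y|+3\cdot2^{-j}\big).$$
Therefore $|x-y|\le8(\Lambda+1)2^{-j}$. ∎

Now fix a direction $i$. For $x\in\Omega$, let $I_j(x)$ denote the corresponding segment through $x$ in direction $i$. We consider uniformly bounded maps $F:\Omega\to\mathbb R^m$ that are continuous on each of finitely many slabs perpendicular to this direction. Put
$$A_j(F,\rho)=\int_\Omega E(F,I_j(x))^\rho\,dx.$$

Let $\langle F,I\rangle$ be the concentric double of the smallest closed coordinate box containing $F(I)$. It increases with $I$. It contains $P(I)$ for a componentwise best polynomial $P$, since $E(F_\nu,I)\le\operatorname{osc}(F_\nu,I)/2$. If $g$ is admissible and $\theta\ne1$, replace $F$ by $P$ and then $g$ by a polynomial on this box. This gives
$$E(g\circ F,I)\le e(g,\langle F,I\rangle)+C\,E(F,I)^{\theta\wedge1},\tag{5}$$
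where the degree on the left is $r$ times that on the right. The next estimate is the key step.

**Proposition 4.** Let $g$ be admissible, $\rho>0$, and $\zeta_g=\theta\rho+\min\{1,\rho/p\}$. Suppose $A_k(F,\theta\rho)\lesssim2^{-k\zeta}$ for $0\le k\le j$, where $\zeta\ne\zeta_g$. Then
$$\int_\Omega e\big(g,\langle F,I_j(x)\rangle\big)^\rho\,dx\lesssim2^{-j\min\{\zeta,\zeta_g\}}.$$

*Proof.* Choose $0<c<|\zeta-\zeta_g|/(\theta\rho)$. Set $\eta_k=c'2^{-ck}$ if $\zeta>\zeta_g$, and $\eta_k=c'2^{-c(j-k)}$ otherwise. The constant $c'$ is chosen so that $\sum_{k=0}^j\eta_k\le\eta$ for all $j$.

We work on one line in direction $i$. Points where $F$ is constant on $I_j(x)$ contribute nothing, and we discard them.

*Step 1: classifying the points.* Let $M$ be a constant bounding the oscillation of $F$. Let $l=l(x)\ge0$ be the largest integer such that
$$\operatorname{osc}(F_\nu,I_j(x))\le M2^{-l\beta'_\nu}\quad\text{for all }\nu.$$
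By maximality, some component has oscillation at least $\delta=\frac M22^{-l\beta'_\nu}$. Let $\nu=\nu(x)$ be the first such component.

Let $B(x)\in\mathcal B_l$ contain $F(x)$. Then $\langle F,I_j(x)\rangle\subset\Lambda B(x)$ for a constant $\Lambda$. Put $\lambda_B=2^{l\theta}e(g,\Lambda B)$. Lemma 1(c) and $2^{-l}\lesssim\delta$ give
$$e(g,\langle F,I_j(x)\rangle)\lesssim\delta^\theta\lambda_{B(x)},\qquad\|(\lambda_B)_{B\in\mathcal B_l}\|_{\ell^p}\lesssim1.\tag{6}$$

Let $k=k(x)$ be the largest index in $\{0,\dots,j\}$ with $E(F_\nu,I_k(x))>\eta_k2^{j-k}\delta$, and put $k=-1$ if there is none. Let $Q=Q(x)$ be the dyadic interval of length $2^{-k-1}$ containing $x$.

*Step 2: one class.* Let $Y$ be the set of points with given $(\nu,k,Q,l)$. For each $B\in\mathcal B_l$,
$$|\{x\in Y:B(x)=B\}|\lesssim2^{-j}\asymp2^{k-j}|Q|.$$
This is immediate if $k=j$. Otherwise it is Lemma 3 with $u=F_\nu$, $k_0=k+1$, and $J$ the $\nu$th side of $\Lambda B$. Consequently,
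$$\int_Y\lambda_{B(x)}^\rho\,dx\lesssim|Q|\,2^{(k-j)\min\{1,\rho/p\}}.\tag{7}$$
For $\rho\ge p$ this follows from $\ell^p\subset\ell^\rho$. For $\rho<p$ it follows from Hölder's inequality on $Q$.

*Step 3: summing the classes.* For $k\ge1$, put $E_Q=\inf_{y\in Q}E(F,I_{k-1}(y))$. For $k\le0$, put $E_Q=1$. If $Y\ne\emptyset$, then
$$\delta\lesssim\eta_k^{-1}2^{k-j}E_Q.$$
For $k\ge1$ this follows from the definition of $k$ and the inclusion $I_k(x)\subset I_{k-1}(y)$. For $k=0$ we use boundedness, and for $k=-1$ the last assertion of Lemma 3.

As $l$ varies, $\delta$ runs through a geometric sequence. By (6) and (7), the total contribution of $(\nu,k,Q)$ is thus
$$\lesssim\eta_k^{-\theta\rho}\,2^{-(j-k)\zeta_g}\,|Q|\,E_Q^{\theta\rho}.$$
Sum over $\nu$ and $Q$, integrate over the lines, and use the hypothesis at level $k-1$. The result is at most a constant times
$$\sum_{k=-1}^j\eta_k^{-\theta\rho}\,2^{-(j-k)\zeta_g}\,2^{-k\zeta}\lesssim2^{-j\min\{\zeta,\zeta_g\}}.\qquad∎$$

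**Lemma 5.** Assume noncritical parameters. Suppose that for $k\le j$ and some $c>0$,
$$A_k(F_1,2\Gamma_1)\lesssim2^{-2ka_i},\qquad\operatorname{osc}(F_1,I_k(x))\lesssim2^{-ck}.$$
Put $F_\ell=h_\ell\circ F_{\ell-1}$. Then, for $k\le j$,
$$A_k(F_\ell,2\Gamma_\ell)\lesssim2^{-2k\min\{a_i,b_2,\dots,b_\ell\}}.$$

*Proof.* We use induction on $\ell$. Take $g=h_\ell$ and $\rho=2\Gamma_\ell$, so that $\zeta_g=2b_\ell$ and $(\theta_\ell\wedge1)\rho=2\Gamma_{\ell-1}$. The induction hypothesis controls the second term of (5). Proposition 4 controls the first, as follows.

If $\theta_\ell<1$, its hypothesis is exactly the induction hypothesis, and $\zeta\ne\zeta_g$ by noncriticality.

If $\theta_\ell>1$, Hölder continuity of the preceding layers gives $E(F_{\ell-1},I_k(x))^{(\theta_\ell-1)\rho}\lesssim2^{-c'k}$ for some $c'>0$. The hypothesis then holds with a slightly larger $\zeta$, which we choose different from $\zeta_g$. ∎

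### B.1 Proof of Theorem 1

First assume noncritical parameters, and use the notation of Appendix A for the first layer. With $l=\lfloor j/\beta'_i\rfloor$, we have $I_j(x)\subset3B$ whenever $x\in B\in\mathcal B_l$. There are $O(2^{lD})$ cells meeting $\Omega$. Lemma 1(c) and Hölder's inequality give
$$A_j(h_1,\rho)\lesssim2^{-l(\theta_1\rho+D\min\{1,\rho/p\})}.$$
For $\rho=2\Gamma_1$ the exponent is $2lDa$, and $D/\beta'_i=\beta_i^{(1)}/\tilde\beta^{(1)}$. Thus
$$A_j(h_1,2\Gamma_1)\lesssim2^{-2ja_i}.\tag{8}$$
Lemma 5 yields $A_j(f,2)\lesssim2^{-2j(a_i\wedge b)}$ for all $f\in\mathcal H$.

Let $\Pi_{i,j}$ be the orthogonal projection, in the variable $x_i$, onto piecewise polynomials of the relevant degree on dyadic intervals of length $2^{-j}$. For $\mathbf j\in\mathbb Z_+^d$, let $V_{\mathbf j}$ be the range of $\Pi_{\mathbf j}=\prod_i\Pi_{i,j_i}$. Its dimension is $O(2^{\sum_ij_i})$. Write $I_j^\circ(x)\subset I_j(x)$ for the dyadic segment containing $x$. Then
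$$\|u-\Pi_{\mathbf j}u\|_2\le\sum_i\|u-\Pi_{i,j_i}u\|_2,\qquad\|u-\Pi_{i,j}u\|_2^2\le\int_\Omega E(u,I^\circ_j(x))^2dx.\tag{9}$$
Choosing $j_i=\lceil t/(a_i\wedge b)\rceil$ gives error $O(2^{-t})$ and dimension $O(2^{t/s_0})$, as required.

For critical parameters, replace $\beta^{(\ell)}$ by $c_\ell\beta^{(\ell)}$ with $c_\ell<1$ close to one. This leaves the grids unchanged and preserves admissibility. Choosing $c_H,c_{H-1},\dots,c_1$ in this order avoids the finitely many critical equalities. Continuity of $s_0$ finishes the proof. ∎

### B.2 Proof of Theorem 2

Put $h=h_1$, $G=h_H\circ\dots\circ h_2$, $\gamma=\min_{\ell\ge2}\theta_\ell>1$ and $\varkappa=\min\{1/p,1/2\}$. All $\Gamma_\ell$ equal one. After a small decrease of smoothness we may assume $\gamma\notin\mathbb N$, so that $G$ is bounded in $C^\gamma$.

Fix $0<\mu_i<\alpha_i\wedge1$. By Lemma 1(b), $h$ is $\mu_i$-Hölder in $x_i$. Also,
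$$b=\gamma+\varkappa,\qquad a_i=\alpha_i+\varkappa\beta_i^{(1)}/\tilde\beta^{(1)}\ge\mu_i(1+\varkappa).\tag{10}$$

Let $j_i(k)=\lceil k/\mu_i\rceil$. On each cell of the dyadic grid $\mathbf j(k)$, the oscillation of $h$ is $O(2^{-k})$. Let $G_k(x,\cdot)$ be the Taylor polynomial of $G$ of degree $\lfloor\gamma\rfloor$ at $h(x')$, where $x'$ is the center of the cell containing $x$. Put $G_{-1}=0$. Then
$$|\nabla_y(G(y)-G_k(x,y))|\lesssim2^{-k(\gamma-1)}\qquad\text{for }|y-h(x)|\lesssim2^{-k}.\tag{11}$$
For $K\ge1$, write
$$G(h(x))=\sum_{k=0}^K(G_k-G_{k-1})(x,h(x))+\varrho(x),\qquad\varrho(x)=G(h(x))-G_K(x,h(x)).$$
We approximate each term to accuracy $O(2^{-Kb})$.

*Step 1: the terms of the sum.* Put
$$t_k=Kb-k(\gamma-1),\qquad j'_i(k)=\lceil\max\{k/\mu_i,\ t_k/a_i\}\rceil,$$
and let $h^{(k)}=\Pi_{\mathbf j'(k)}h$, with degree $r$. By (8) and (9), $\|h-h^{(k)}\|_2\lesssim2^{-t_k}$. The projection is local, bounded on $L^\infty$ and preserves constants, so also $\|h-h^{(k)}\|_\infty\lesssim2^{-k}$.

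By (11), substituting $h^{(k)}$ for $h$ in the $k$th term costs $O(2^{-Kb})$ in $L^2$. The result belongs to $V_{\mathbf j'(k)}$, with degree at most $r^2$.

The function $k\mapsto\sum_i\max\{k/\mu_i,t_k/a_i\}$ is convex. It equals $Kb/a$ at $k=0$. By (10), it equals $K\sum_i1/\mu_i$ at $k=K$. Hence
$$\dim V_{\mathbf j'(k)}\lesssim2^{Kb/s_\mu},\qquad s_\mu=\min\Big\{a,\ \frac b{\sum_i1/\mu_i}\Big\}.$$

*Step 2: the remainder.* We claim that $\operatorname{dist}(\varrho,V_{\mathbf j(K)})\lesssim2^{-Kb}$, with degree $r^H$. By (9), it suffices to treat one direction $i$. Put $j=j_i(K)$ and $F_1=\Pi_{i,j}h$, with degree $r$. Then
$$\|h-F_1\|_\infty\lesssim2^{-K},\qquad\|h-F_1\|_2\lesssim2^{-ja_i}\le2^{-K(1+\varkappa)}.$$
By (11), $\varrho$ is within $O(2^{-Kb})$ of $G(F_1(x))-G_K(x,F_1(x))$ in $L^2$. The second term is a polynomial on each dyadic segment, so it remains to approximate $G\circ F_1$.

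For $1\le k\le j$, every dyadic segment of level $j$ meeting $I_k(x)$ lies in $I_{k-1}(x)$. Thus $|h-F_1|\lesssim E(h,I_{k-1}(x))$ on $I_k(x)$. It follows that $F_1$ satisfies the hypotheses of Lemma 5 with $c=\mu_i$.

Put $F_\ell=h_\ell\circ F_{\ell-1}$. The outer layers are Lipschitz, so $E(F_\ell,I_k(x))\lesssim2^{-k\mu_i}$ for $k\le j$. Lemma 5 and (10) now give
$$A_k(F_{\ell-1},2\theta_\ell)\lesssim2^{-2k\mu_i(\gamma-1)}\,2^{-2k(a_i\wedge b)}\le2^{-2k\mu_ib}.$$
Since $2\mu_ib<2b_\ell$, Proposition 4 with $\rho=2$ yields
$$\int_\Omega e(h_\ell,\langle F_{\ell-1},I_j(x)\rangle)^2dx\lesssim2^{-2j\mu_ib}\le2^{-2Kb}.$$
Iterate (5) on $I_j^\circ(x)$, where $E(F_1,I_j^\circ(x))=0$. This gives $\int E(G\circ F_1,I_j^\circ(x))^2dx\lesssim2^{-2Kb}$ and proves the claim.

The sum of the spaces used does not depend on the target. It has dimension $O(K2^{Kb/s_\mu})$ and error $O(K2^{-Kb})$. Taking each $\mu_i$ close to $\alpha_i\wedge1$ proves the theorem. ∎

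## C Minimax optimal rate of linear estimators

Call a $\mathbb Z^d$-periodic function $\Phi$ a *periodic composition* if it agrees on $[0,3]^d$ with a composition of admissible layers.

**Lemma 6.** Suppose a linear estimator has maximal risk $R<\infty$ on $\mathcal H$. Then every periodic composition satisfies
$$\sum_{\pi(\omega)\ge4nR/\sigma^2}|\hat\Phi(\omega)|^2\lesssim R.$$

*Proof.* Put $\mathcal Tf=\sum_if(x_i)\varphi_i-f$, viewed as an element of $L^2(\Omega^n\times\Omega)$. The risk at $f$ equals
$$\|\mathcal Tf\|^2+\sigma^2\,\mathrm E\sum_i\|\varphi_i\|_2^2.$$
For $\omega\in\mathbb R^d$, let $e_\omega(x)=e^{2\pi\mathrm i\omega\cdot x}$ and $t(\omega)=\mathrm E\sum_ie_\omega(x_i)\langle\varphi_i,e_\omega\rangle$. The Cauchy–Schwarz inequality gives
$$\|\mathcal Te_\omega\|\ge|1-t(\omega)|,\qquad|t(\omega)|^2\le n\,\mathrm E\sum_i|\langle\varphi_i,e_\omega\rangle|^2.$$
The integral of $|t|^2$ over any coordinate subspace is at most $nR/\sigma^2$. Indeed, integrate $\varphi_i$ over the other variables, which does not increase its $L^2$ norm, and apply Plancherel's theorem.

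Let $w$ be uniform on $[1,2]^d$, and write $w\omega$ for the coordinatewise product. For $\omega\in\mathbb Z^d$, a change of variables gives
$$\mathrm E_w|t(w\omega)|^2\le\frac{nR}{\sigma^2\pi(\omega)}.$$
Hence $\mathrm E_w\|\mathcal Te_{w\omega}\|^2\ge1/4$ whenever $\pi(\omega)\ge4nR/\sigma^2$.

For $z\in[0,1]^d$, put $\Phi_{w,z}(x)=\Phi(wx+z)$. Lemma 2 gives $\|\mathcal T\Phi_{w,z}\|^2\lesssim R$. The Fourier coefficients of $z\mapsto\mathcal T\Phi_{w,z}$ are $\hat\Phi(\omega)\mathcal Te_{w\omega}$. Apply Bessel's inequality in $z$ and average over $w$. ∎

### C.1 Proof of Theorem 4

Suppose that for every $N\ge1$ there is a periodic composition, with uniform constants, such that
$$\sum_{\pi(\omega)\ge N}|\hat\Phi(\omega)|^2\gtrsim N^{-2s}.\tag{12}$$
Lemma 6 with $N=\max\{1,4nR/\sigma^2\}$ then gives $R\gtrsim\Psi_n(s)$. It is enough to prove (12) along a sequence $N\to\infty$ with bounded consecutive ratios.

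*Building blocks.* Order the inputs of each outer layer so that the first is the roughest. We use only the first output of each layer and set the others to zero. Fix $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[-4d,4d]$. For $0<\delta\le1$, the function
$$\delta^{\theta-1}y_1\prod_\nu\chi(\delta^{-\beta'_\nu}y_\nu)$$
is admissible, using a single level $k$ with $2^{-k}\asymp\delta$. It sends $(\delta u,0,\dots,0)$ to $\delta^\theta u$ for $|u|\le4d$. With $\delta=1$ it passes its input unchanged. Therefore:

$(*)$ The layers after layer $\ell$ can transform $\delta u$ into $\delta^{\Gamma_\ell}u$, for $|u|\le1$.

Fix a nonzero, even, smooth function $\psi:\mathbb R\to[0,1]$ supported in $[-1/16,1/16]$. Its Fourier transform is bounded below on $[-2,2]$. For $L\in\mathbb N$ and $\tau\in\{0,1\}$, put
$$\psi_{L,\tau}(u)=\sum_{z\in\mathbb Z}\psi(Lu-zL^\tau).$$
This function has period one and $L^{1-\tau}$ bumps per period. For $\tau=0$, its coefficient at $L$ is $\hat\psi(1)$. For $\tau=1$, its coefficient at $\omega$ is $L^{-1}\hat\psi(\omega/L)$. In both cases,
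$$\sum_{\omega\ge L}|\hat\psi_{L,\tau}(\omega)|^2\gtrsim L^{-\tau}.\tag{13}$$

*(i) Oscillation in the first layer.* With $\beta'$ taken from the first layer, put $L_i=\lceil2^{k\beta'_i}\rceil$, $N=\prod_iL_i$ and $u(x)=\prod_i\psi_{L_i,\tau}(x_i)$. The function $\delta u(x)\prod_i\chi(x_i)$ is supported on $O(N^{1-\tau})$ cells of $\mathcal B_k$. It is therefore admissible for
$$\delta=2^{-k\theta_1}N^{-(1-\tau)/p}\asymp N^{-(\tilde\beta^{(1)}-\tau/p)}.$$
By $(*)$, $\Phi=\delta^{\Gamma_1}u$ is a periodic composition. By (13), the sum in (12) is $\gtrsim\delta^{2\Gamma_1}N^{-\tau}$. The better choice of $\tau$ gives $s=a$.

*(ii) Oscillation in an outer layer $\ell$.* Let the preceding layers compute and pass on $x_1+\dots+x_d$. For $L=2^k$, use in layer $\ell$ the admissible function
$$\delta\,\psi_{L,\tau}(y_1)\chi(y_1)\prod_{\nu\ge2}\chi(L^{\beta'_\nu}y_\nu),\qquad\delta=L^{-\theta_\ell-(1-\tau)/p}.$$
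By $(*)$, $\Phi(x)=\delta^{\Gamma_\ell}\psi_{L,\tau}(x_1+\dots+x_d)$ is a periodic composition. Its frequencies have the form $(\omega,\dots,\omega)$. For $N=L^d$, the sum in (12) is $\gtrsim\delta^{2\Gamma_\ell}L^{-\tau}$. The better choice of $\tau$ gives $s=b_\ell/d$.

*(iii) Oscillation in two layers, for $p=\infty$.* Let $J=\{i:\beta^{(1)}_i<1\}$, $L=2^k$ and $L_i=\lceil L^{1/\beta^{(1)}_i}\rceil$. Put
$$u(x)=\sum_{i\notin J}x_i+\frac1{2\pi L}\sum_{i\in J}\sin(2\pi L_ix_i).$$
After multiplication by $\prod_i\chi(x_i)$, each summand is admissible for the first layer. Pass $u$ to a layer $\ell$ with $b_\ell=b$. There apply $L^{-\theta_\ell}\cos(2\pi Ly_1)$ or $L^{-\theta_\ell}\sin(2\pi Ly_1)$, multiplied by $\prod_\nu\chi(y_\nu)$. By $(*)$, the real and imaginary parts of $L^{-b}e^{2\pi\mathrm iLu}$ are periodic compositions.

Let $\omega_i=L_i$ for $i\in J$, and $\omega_i=L$ otherwise. Then $\pi(\omega)\ge L^{d_*}$. The Fourier coefficient of $e^{2\pi\mathrm iLu}$ at $\omega$ is $c^{|J|}$, where
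$$c=\frac1{2\pi}\int_0^{2\pi}\sin(\sin t)\sin t\,dt>0.$$
Hence one of the two parts satisfies (12) with $s=b/d_*$.

This proves all the lower bounds on $R_n^{\rm lin}$. The lower bounds on $d_N$ follow from (2) with $n=\lceil CN^{2s+1}\rceil$ and $C$ large.

*Upper bounds.* By (2), it suffices to bound $d_N$. Put $\gamma=\min_{\ell\ge2}\theta_\ell$.

- In case 1, $s_0=\min\{a,b/d\}$, so Theorem 1 applies.
- In cases 2 and 3 with $\gamma>1$, Theorem 2 applies. We have $\alpha_i\ge1$ in case 2 and $\alpha_i=\beta_i^{(1)}$ in case 3.
- In case 2 with $\gamma=1$, we have $b=1+\min\{1/p,1/2\}\le\min_ia_i$, which is case 1.
- In case 3 with $\gamma\le1$, we have $b_\ell\ge\Gamma_{\ell-1}\ge\Gamma_1$, with equality at the first outer layer having $\theta_\ell\le1$. Thus $b=\Gamma_1$ and $a_i\wedge b=b(\beta_i^{(1)}\wedge1)$. Theorem 1 gives $s_0=b/d_*\le a$. ∎

For the model with an initial affine map $F_0$, we have $E(F_0,I)=0$. The induction of Lemma 5 can therefore start at $F_0$, and it gives smoothness $\min_{\ell\ge1}b_\ell$ in every direction. Construction (ii) applies to every $\ell\ge1$, with the affine map computing the sum. The rescaling in Lemma 2 keeps this map affine. This proves the statement on unknown coordinates.

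### C.2 Proof of Theorem 3

Choose a linear estimator with maximal risk $R\le2R_n^{\rm lin}$, and put $N=4nR/\sigma^2$. Theorem 4 and the bound $R_n^{\rm lin}\le1$ give $1\lesssim N\lesssim n$.

Let $f=G\circ h_1\in\mathcal H$. The extension of $h_1$ is supported in a fixed cube. For a sufficiently large constant $T$, the function
$$\Phi(x)=G\Big(\sum_{z\in\mathbb Z^d}h_1(T(x-z))\Big)$$
satisfies $f(x)=\Phi(x/T)$ on $\Omega$. Only boundedly many summands are nonzero on $[0,3]^d$, so $\Phi$ is a periodic composition. Lemma 6 gives $\operatorname{dist}(f,W_N)^2\lesssim R$. Since $\dim W_N\lesssim N(\log n)^{d-1}$, the assertion follows from (2). ∎

## D Proof of Corollary 5

For an outer layer, $D=\underline\beta^{(\ell)}/\tilde\beta^{(\ell)}$ lies in $[1,d]$. Since $d\ge2$ and $p<\infty$,
$$b_\ell\le\Gamma_\ell\Big(D\tilde\beta^{(\ell)}-\frac{D-1}p\Big)<d\,\Gamma_\ell\tilde\beta^{(\ell)}.$$
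If (3) fails, we also have $\min\{a,b/d\}<\Gamma_1\tilde\beta^{(1)}$. Hence $\min\{a,b/d\}<s^*$, and the first assertion follows from (1) and Theorem 4.

If (3) holds, the exponent in cases 1 and 2 of Theorem 4 is $s=\Gamma_1\tilde\beta^{(1)}$. It remains to show that every estimator has maximal risk $\gtrsim\Psi_n(s)$. We use the standard hypercube argument, as do Schmidt-Hieber (2020) and Suzuki and Nitanda (2021).

Take $L_i$ and $N$ from construction (i), and consider the $N$ disjoint bumps
$$\prod_i\psi(L_ix_i-z_i-1/2),\qquad z\in\mathbb Z^d,\quad0\le z_i<L_i.$$
Any subsum multiplied by $N^{-\tilde\beta^{(1)}}$ is admissible. By $(*)$ and Lemma 2, $\mathcal H$ contains a fixed constant plus $cN^{-s}$ times any subsum. Neighbors in this hypercube have squared distance $\asymp N^{-2s-1}$ and Kullback–Leibler divergence $\asymp nN^{-2s-1}$. For $N\asymp n^{1/(2s+1)}$ the divergence is bounded. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives risk $\gtrsim N\cdot N^{-2s-1}\asymp\Psi_n(s)$. ∎
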